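# Sequential Probability Assignment in the Presence of Noise Without Unbiased Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an individual sequence, seen only through a noisy memoryless channel, can be predicted with logarithmic regret against an exponential family with a bounded sufficient statistic. The filter of Raginsky, Willett, Horn, Silva and Marcia achieves this when the statistic has an unbiased estimator. We show that exactly half of the smoothness implied by that assumption is needed. Let $s_n$ be the singular values of the channel and $\phi_n$ the corresponding coefficients of the statistic. An unbiased estimator of finite variance exists if and only if $\sum|\phi_n|^2/s_n^2<\infty$, and forecasters that stay inside the family do need this condition. For unrestricted forecasters, under a regularity condition on the channel, logarithmic regret is attainable if and only if $\sum|\phi_n|^2/s_n<\infty$. We also obtain matching upper and lower bounds beyond this threshold. For example, for a step function under Laplace noise on the circle, the minimax regret is $\Theta(\sqrt T)$, while every forecaster inside the family has linear regret.

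## I. Introduction

We study the following prediction problem. A sequence $x_1,x_2,\ldots$ is fixed in advance, with no assumptions on its origin. At time $t$, the Forecaster must assign a probability density to $x_t$, having seen only noisy versions $z_1,\ldots,z_{t-1}$ of the earlier symbols. Its log loss on the clean sequence is compared with that of the best member of an exponential family with sufficient statistic $\phi$.

This is the filtering step of the anomaly detection scheme of Raginsky et al. [1]. Their Assumption 1 asks for a function $h$ with $\mathbb E[h(z)|x]=\phi(x)$. Mirror descent on the estimated losses then has regret $O(\log T)$. The assumption is restrictive on continuous alphabets, because $h$ must undo the smoothing done by the channel. Under Laplace noise, for instance, an estimator of finite variance requires $\phi$ to have two square-integrable derivatives. We ask how far the assumption can be weakened.

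### A. Contributions

Two difficulties arise once the assumption is dropped:

- The sequence can move the best parameter by drifting in directions that the channel almost erases.
- The losses of candidate forecasts cannot be estimated without bias, so the usual reductions to noiseless prediction do not apply.

We make the following contributions.

*1)* We prove lower bounds for every channel in terms of two spectral quantities, $A_1=\sum|\phi_n|^2/s_n$ and $A_2=\sum|\phi_n|^2/s_n^2$. Asymptotically, the minimax regret is at least $cA_1^2\log T$. For forecasters inside the family, including the filter of [1] run with any biased or unbiased $h$, it is at least $cA_2\log T$ (Theorem 1).

*2)* For regular channels, we construct a forecaster with regret $O(\log T)$ whenever $A_1<\infty$ (Theorem 2). Thus, under Laplace noise, one square-integrable derivative is necessary and sufficient.

*3)* For additive noise, we find the exact order of the minimax regret for Hölder classes and for a step function (Theorems 3 and 4). At the critical Hölder exponent it is $\log^3T$.

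Unbiased loss estimates underlie earlier work on noisy individual sequences [2] and on learning from corrupted data [3], [4]. The impossibility result in [3] concerns unknown noise, whereas our channel is known. The condition $A_2<\infty$ is the classical range condition for regular estimation of a linear functional [5]. Rates of estimation when it fails are studied in [6]–[8], and our bounds for forecasters inside the family are sequential versions of the two-point argument used there.

Without noise, it is known that leaving a misspecified family can improve the constant in front of $\log T$ [9], [10]; see also [11], [12]. In our setting it changes the order of growth. We are not aware of earlier work that identifies the role of $A_1$ or the minimax rates of Section V.

### B. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum over all points, and $\phi^{(k)}$ for the $k$th coordinate of $\phi$. The constants $c,C>0$ may change from line to line. They never depend on the horizon or on a block length.

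## II. Preliminaries

### A. Exponential families and minimax regret

Let $\mathsf X,\mathsf Z$ be standard Borel spaces and $\nu$ a probability measure on $\mathsf X$. Let $\phi:\mathsf X\to\mathbb R^d$ be bounded and measurable, with nonsingular covariance under $\nu$. Consider the $\nu$-densities
$$p_\theta(x)=\exp\{\langle\theta,\phi(x)\rangle-\Phi(\theta)\},\qquad\theta\in\Lambda,$$
where $\Lambda$ is compact and convex with nonempty interior. We write $\mathbb E_\theta$ for expectation under $p_\theta$ and $D(\theta\|\theta')$ for the Kullback–Leibler divergence. There are constants $0<H\le1\le\Gamma$ such that, on $\Lambda$,
$$\Gamma^{-1}\le p_\theta\le\Gamma,\qquad H|\theta-\theta'|^2\le D(\theta\|\theta')\le\Gamma|\theta-\theta'|^2.\tag{1}$$
We also use the identity
$$\log\frac{p_{\theta'}(x)}{p_\theta(x)}=\langle\theta'-\theta,\phi(x)-\mathbb E_\theta\phi\rangle-D(\theta\|\theta').\tag{2}$$

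Given $x^T$, the observations $z_t\sim W(\cdot|x_t)$ are independent. The channel $W$ and the horizon $T$ are known. The minimax regret is
$$R_T^*=\inf_q\ \sup_{x^T}\ \sup_{\theta\in\Lambda}\ \mathbb E\sum_{t=1}^T\log\frac{p_\theta(x_t)}{q_t(x_t|z^{t-1})},$$
where each $q_t(\cdot|z^{t-1})$ is a $\nu$-density. This is the expected true regret of [1, Theorem 3] against static strategies. A forecaster is *proper* if $q_t\in\{p_\theta:\theta\in\Lambda\}$ always. We write $R_T^{\rm prop}$ for the minimax regret of proper forecasters.

### B. The channel as an operator

Let $Q$ be the output distribution for the input distribution $\nu$. The map $Wh(x)=\mathbb E[h(z)|x]$ is a contraction from $L^2(Q)$ to $L^2(\nu)$, and we denote both norms by $\|\cdot\|_2$. Its adjoint $W^*$ sends an input density to the output density. On $\mathsf X$, "mean zero" refers to $\nu$.

Let $\mu_k$ be the spectral measure of $(WW^*)^{1/2}$ at the function $\phi^{(k)}-\int\phi^{(k)}d\nu$. With $1/0=\infty$, define
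$$A_1=\sum_{k=1}^d\int_{[0,1]}\frac{\mu_k(ds)}{s},\qquad A_2=\sum_{k=1}^d\int_{[0,1]}\frac{\mu_k(ds)}{s^2}.$$
By Picard's criterion, $A_2<\infty$ if and only if $\phi=Wh$ almost everywhere for some $h\in L^2(Q)$. In particular, $A_2<\infty$ whenever the regret bound of [1] is finite uniformly over sequences.

**Definition 1.** The channel is *regular* if every $W(\cdot|x)$ has $Q$-density $\sum_ns_ne_n(x)\tilde e_n(z)$, where $s_n\in(0,1]$, the systems $\{e_n\}\subset L^2(\nu)$ and $\{\tilde e_n\}\subset L^2(Q)$ are orthonormal, and, for some $\alpha\in(0,1)$,
$$\sup_x\sum_ns_n^\alpha e_n(x)^2<\infty,\qquad\sup_z\sum_ns_n^\alpha\tilde e_n(z)^2<\infty.$$

A regular channel has a bounded density, so
$$\|W(h^2)\|_\infty\le C\|h\|_2^2.\tag{3}$$

**Example 1.** Every finite-alphabet channel is regular if $\nu$ has full support. Here $A_1$ and $A_2$ are finite or infinite together. □

**Example 2 (Additive noise).** Let $\mathsf X=\mathsf Z=\mathbb R/2\pi\mathbb Z$ with $\nu$ uniform, and let the channel add noise with density $g$. It is regular if the Fourier coefficients satisfy $\sum_n|\hat g_n|^\alpha<\infty$ for some $\alpha\in(0,1)$. This covers wrapped Gaussian noise and wrapped Laplace noise, for which $\hat g_n=(1+\sigma^2n^2)^{-1}$. We have
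$$A_1=\sum_{n\ne0}\frac{|\hat\phi_n|^2}{|\hat g_n|},\qquad A_2=\sum_{n\ne0}\frac{|\hat\phi_n|^2}{|\hat g_n|^2},$$
with $0/0=0$. □

## III. Lower bounds: sequences that hide their drift

The comparator profits from the total drift of $\phi$, while the Forecaster profits only from perturbations that it can predict. We therefore express a hidden sign first in the least visible directions, and later in more visible ones. By the time the sign starts to leak, the large perturbations are over.

**Definition 2.** A *ladder* with $J$ rungs consists of a coordinate $k$, bounded mean-zero orthonormal functions $\psi_1,\ldots,\psi_J$, and numbers $s_j>0$ such that
$$\|W^*\psi_j\|_2\le s_j,\qquad s_{j+1}\le s_j/2,\qquad a_j:=\int\phi^{(k)}\psi_j\,d\nu>0.$$
Its *weight* is $w=\sum_ja_j^2/s_j$. It *fits* the length $\ell$ if
$$\ell\ge4J\qquad\text{and}\qquad\sqrt{Jw}\,\sum_js_j^{-1/2}\|\psi_j\|_\infty\le\sqrt\ell.$$

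**Lemma 1.** There is $c=c(H,\Gamma)>0$ with the following properties.

(a) Suppose that, for all large $i$, a ladder with $J_i$ rungs and weight $w_i$ fits $2^i$, and that $\sum_iw_i\sqrt{J_i2^{-i}}<\infty$. Then, for some $i_0$ and all $T$,
$$R_T^*\ge c\sum_{i_0\le i\le\log_2T-1}w_i^2.$$

(b) Suppose that, for all large $i$, there are a mean-zero function $\psi$ and a number $s>0$ with $\|W^*\psi\|_2\le s$ and $\|\psi\|_\infty\le s2^{i/2}$. Put $v_i=|\int\phi\psi\,d\nu|^2/s^2$ and suppose that $\sum_i\sqrt{v_i2^{-i}}<\infty$. Then, for some $i_0$ and all $T$,
$$R_T^{\rm prop}\ge c\sum_{i_0\le i\le\log_2T-1}v_i.$$

*Proof:* Appendix A. ∎

**Theorem 1 (Lower bounds for every channel).** There is $c=c(d,H,\Gamma)>0$ such that
$$\liminf_{T\to\infty}\frac{R_T^*}{\log T}\ge cA_1^2,\qquad\liminf_{T\to\infty}\frac{R_T^{\rm prop}}{\log T}\ge cA_2,$$
including when the right-hand sides are infinite.

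*Proof:* Appendix B. ∎

**Remark 1.** The optimality discussion in [1] uses a lower bound for the class of all strongly convex losses with given gradient and curvature bounds. Theorem 1 applies to each individual family and channel.

**Remark 2.** It matters that the clean sequence is fixed in advance, as in [1, Theorem 3]. If $x_t$ may depend on $z^{t-1}$ and the comparator is chosen in hindsight, the bound with $A_2$ holds for *all* forecasters. This is proved at the end of Appendix A.

## IV. Filtering: probability assignment with side bets

Our forecaster tracks the parameter using a fixed, biased estimator of $\phi$. It recovers the loss due to the bias by tilting its forecast out of the family, in directions that are hard to estimate. The tilts are very noisy. However, the linear part of their gain depends only on their mean, and their variance is charged only in proportion to the small norms of those directions.

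### A. Bets and their prices

Consider a block of $\ell$ rounds with a fixed center $\theta\in\Lambda$. A *bet* is a sequence of bounded measurable functions $b_t(x)=b_t(x;\theta,z^{t-1})$. It defines the forecasts $p_\theta e^{b_t}/\mathbb E_\theta e^{b_t}$, whose expected gain over $p_\theta$ is
$$G=\mathbb E\sum_{t=1}^\ell\big[b_t(x_t)-\log\mathbb E_\theta e^{b_t}\big].$$
For a bounded function $f$, define its drift
$$Y(f)=\sum_{t=1}^\ell\big(f(x_t)-\mathbb E_\theta f\big).$$

**Definition 3.** The *price* $\pi_\ell(f)$ of a bounded real function $f$ is the infimum of all $P\ge0$ such that some bet satisfies $G\ge Y(f)^2/\ell-P$ for all $\theta\in\Lambda$ and all $x^\ell$.

**Lemma 2.**

(a) The functional $\pi_\ell$ is convex, and $\pi_\ell(0)=0$.

(b) $\pi_\ell(f)\le\Gamma\ell\,e^{4\|f\|_\infty^2}\|f\|_2^2$.

(c) If $0\le f\le\chi$ with $\chi$ bounded, then $\pi_\ell(f)\le\pi_\ell(\sqrt2\chi)+2\Gamma^2\ell(\int\chi\,d\nu)^2$.

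*Proof:* For (a), average the bets: $G$ is concave in the bet and $Y(f)^2$ is convex in $f$.

For (b), take $b_t=(f-\mathbb E_\theta f)^2$, a tilt similar to the flattening in [10]. Then $\sum_tb_t(x_t)\ge Y(f)^2/\ell$ by Cauchy–Schwarz. Moreover, $\log\mathbb E_\theta e^{b_t}\le e^{4\|f\|_\infty^2}\mathbb E_\theta b_t$ and $\mathbb E_\theta b_t\le\Gamma\|f\|_2^2$.

For (c), use $|Y(f)|\le|Y(\chi)|+\ell\,\mathbb E_\theta\chi$. ∎

### B. The relay

Suppose that $f=\sum_jf_j$, where the pieces $f_j=Wh_j$ become smaller and harder to estimate as $j$ grows. The large noise of a late estimator must not drive a bet on a large early piece. We arrange this with staggered *runners*, each of which visits the pieces in order. This reverses the order used in the lower bound.

> **Algorithm 1: The relay bet**
>
> **Parameters:** bounded functions $h_1,\ldots,h_J$, and consecutive intervals $I_1<\cdots<I_J$ in $\{1,\ldots,\ell\}$ of sizes $\ell_j\ge1$.
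>
> **Initialize:** $\varrho=1-1/\ell$, and $\widehat S_{r,0}=0$ for each integer $r$ with $|r|<\ell$. Runner $r$ is *at level $j$* at time $t$ if $t-r\in I_j$.
>
> **For** $t=1,\ldots,\ell$:
>
> 1. Let $\hat c_{j,t}$ be $10\varrho$ times the average of $\widehat S_{r,t-1}$ over the $\ell_j$ runners at level $j$ at time $t$.
> 2. Bet $b_t=\sum_j\hat c_{j,t}(f_j-\mathbb E_\theta f_j)$ and observe $z_t$.
> 3. Let $\hat y_{r,t}=(h_j(z_t)-\mathbb E_\theta f_j)/\ell_j$ if $r$ is at level $j$, and $\hat y_{r,t}=0$ if $r$ is at no level.
> 4. Set $\widehat S_{r,t}=\varrho\widehat S_{r,t-1}+\hat y_{r,t}$.

**Lemma 3.** In this setting, let the numbers $a_j$ satisfy $\|\sum_jc_jf_j\|_2^2\le\sum_jc_j^2a_j^2$ for all real $c_j$. For $B\ge1$, put
$$\tau_j=\frac{\ell_j}{\ell},\qquad V_j=\sum_{i\le j}\frac{\|W(h_i^2)\|_\infty}{\tau_i},\qquad K=100\,\Gamma e^{440B^2}.$$
Suppose that $\sum_j\|f_j\|_\infty\le B$ and that, for all $j$,
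$$Ka_j^2\le\tau_j,\qquad V_j\le\ell,\qquad40B\|h_j\|_\infty\le\ell_j.\tag{4}$$
Then
$$\pi_\ell\Big(\sum_jf_j\Big)\le K\sum_ja_j^2V_j+20\sum_j\frac{\|f_j\|_\infty^2}{\tau_j}.$$

*Proof:* Appendix C. ∎

### C. Regret bounds

Fix a bounded function $h_\circ:\mathsf Z\to\mathbb R^d$, and put $\phi_\circ=Wh_\circ$ and $L=\sqrt{d/H}$.

> **Algorithm 2: Filtering with side bets**
>
> **Parameter:** a small $\varepsilon\in(0,1/2]$.
>
> **Initialize:** working backward from $T$, form blocks $(t_{i-1},t_i]$ of lengths $m_i=\lfloor\varepsilon t_i\rfloor$, until an endpoint $t_0<1/\varepsilon$ is reached. Pick $\theta_1\in\Lambda$ and forecast $p_{\theta_1}$ up to time $t_0$.
>
> **For** each block $i=1,2,\ldots$:
>
> 1. For each of the $2d$ functions $L\sqrt\varepsilon\,\phi_\circ^{(k)}$ and $L(\phi-\phi_\circ)^{(k)}$, take a bet of length $m_i$ that attains its price to within $1$.
> 2. Forecast with center $\theta_i$ and the average of these bets.
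> 3. Let $\widehat Y_i$ be the sum of $h_\circ(z_t)-\mathbb E_{\theta_i}\phi_\circ$ over the block.
> 4. Let $\theta_{i+1}$ be the Euclidean projection of $\theta_i+\widehat Y_i/(Ht_i)$ onto $\Lambda$.

**Lemma 4.** Suppose that $\pi_\ell(L(\phi-\phi_\circ)^{(k)})\le P(\ell)$ for all $k$ and all large $\ell$, where $P\ge1$ is nondecreasing. Then
$$R_T^*\le C\sum_{0\le i\le\log_2T}P(2^i).$$

*Proof:* Appendix D. ∎

**Theorem 2 (Criterion for logarithmic regret).** Let the channel be regular. If $A_1<\infty$, then $R_T^*=\Theta(\log T)$. If $A_1=\infty$, then $R_T^*/\log T\to\infty$.

*Proof:* Appendix E. ∎

**Remark 3 (Half of the noise).** In Example 2, the value of $A_1$ for the density $g*g$ equals the value of $A_2$ for $g$. So suppose that a regular channel adds two independent copies of a noise variable. Then logarithmic regret is attainable exactly when $\phi$ has an almost everywhere unbiased estimator of finite variance under *one* copy. For wrapped Gaussian noise of variance $\sigma^2$, one needs such an estimator at variance $\sigma^2/2$.

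## V. Additive noise: sharp rates beyond the threshold

In this section we take Example 2 with $d=1$ and
$$|\hat g_n|\asymp|n|^{-\beta}\quad(n\ne0),\qquad\beta>1.$$
Laplace noise has $\beta=2$. An unbiased estimator of finite variance exists if and only if $\phi$ lies in the $L^2$ Sobolev space of order $\beta$. By Theorem 2, logarithmic regret is attainable if and only if $\phi$ lies in the space of order $\beta/2$.

We call $\phi$ *$\gamma$-Hölder* if $\phi=\sum_{j\ge0}f_j$ for real trigonometric polynomials with $\|f_j\|_\infty\le C2^{-j\gamma}$, where $f_j$ has frequencies in $2^{j-1}\le|n|\le2^{j+1}$ for $j\ge1$. This is the usual Hölder–Zygmund class.

**Theorem 3 (Hölder statistics).** If $\phi$ is $\gamma$-Hölder with $\gamma>0$, then
$$R_T^*=\begin{cases}O\big(T^{(\beta-2\gamma)/(\beta-\gamma)}\big),&\gamma<\beta/2,\\O(\log^3T),&\gamma=\beta/2,\\O(\log T),&\gamma>\beta/2.\end{cases}$$
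For $\phi(x)=\sum_{j\ge1}2^{-j\gamma}\cos(2^jx)$, each bound is tight up to a constant factor. For the same statistic, $R_T^{\rm prop}=\Omega(T^{1-\gamma/\beta})$ whenever $\gamma<\beta$.

*Proof:* Appendix F. ∎

**Theorem 4 (A discontinuous statistic).** If $\phi$ is the indicator of a half circle, then
$$R_T^*=\Theta(T^{1-1/\beta}),\qquad R_T^{\rm prop}=\Theta(T).$$

*Proof:* Appendix G. ∎

**Example 3.** Under Laplace noise, every Lipschitz statistic admits regret $O(\log T)$. Yet for every $\delta\in(0,1/2)$ there is a Lipschitz statistic on which every proper forecaster has regret $\Omega(T^{1/2-\delta})$. Take $\gamma=1+2\delta$ in Theorem 3. □

## VI. Conclusion

An unbiased estimator of finite variance is necessary for logarithmic regret if the forecasts must stay in the exponential family. Without that restriction, the exact requirement for regular channels is $A_1<\infty$, which amounts to half as much smoothness.

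Our upper bounds concern bounded statistics and static comparators, and we have not optimized their constants or computational cost. The lower bounds need no regularity. An exact criterion for channels that are not regular remains to be found.

## Appendix

### A. Proof of Lemma 1

We draw the clean sequence and the comparator at random, independently of the noise. The average regret then bounds the worst-case regret from below.

Use consecutive blocks of lengths $2^i$, for $i_0\le i\le\log_2T-1$. Block $i$ has a unit vector $\xi_i$, its own independent uniform signs $\zeta_r$, and deterministic mean-zero functions $u_{r,t}$ with
$$\sum_r|u_{r,t}|\le\frac1{2\Gamma}.\tag{5}$$
Starting from an interior point $\theta_{i_0}$ of $\Lambda$, put
$$u_t=\sum_r\zeta_ru_{r,t},\qquad U_i=\sum_{t\in\text{block }i}\int\langle\xi_i,\phi\rangle u_t\,d\nu,\qquad\theta_{i+1}=\theta_i+\frac{U_i\,\xi_i}{4\Gamma2^i}.$$
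In both constructions below, $\sum_i2^{-i}\max|U_i|<\infty$. Hence all $\theta_i$ lie in $\Lambda$ if $i_0$ is large.

Given the signs, draw the symbols independently, with density $p_{\theta_i}+u_t$ in block $i$. The comparator is the final parameter $\theta_\star$. Any remaining symbols are drawn from $p_{\theta_\star}$ and contribute nonnegative expected regret. We measure the gains of both the comparator and the Forecaster relative to the centers $p_{\theta_i}$.

*The comparator's gain.* The $U_i$ are independent and centered. By (1), (2) and $\sum_{i\le k}2^i\le2^{k+1}$, the expected gain of $p_{\theta_\star}$ is at least
$$\sum_i\Big[\frac{\mathbb EU_i^2}{4\Gamma2^i}-\frac{2^i}{16\Gamma}\sum_{k\ge i}\frac{\mathbb EU_k^2}{4^k}\Big]\ge\sum_i\frac{\mathbb EU_i^2}{8\Gamma2^i}.\tag{6}$$

*The Forecaster's gain.* Let $\mathcal F_t$ be generated by $z^{t-1}$ and the signs of earlier blocks. Put $\bar\zeta_{r,t}=\mathbb E[\zeta_r|\mathcal F_t]$ and $\bar u_t=\sum_r\bar\zeta_{r,t}u_{r,t}$. Given $\mathcal F_t$, the symbol $x_t$ has density $p_{\theta_i}+\bar u_t$. The conditional gain of any forecast is therefore at most
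$$D(p_{\theta_i}+\bar u_t\,\|\,p_{\theta_i})\le\int\frac{\bar u_t^2}{p_{\theta_i}}d\nu\le\Gamma\|\bar u_t\|_2^2.\tag{7}$$
By (1) and (2), the conditional gain of a proper forecast is at most
$$\frac1{4H}\Big|\int\phi\,\bar u_t\,d\nu\Big|^2.\tag{8}$$

We claim that, with the sum taken within the current block,
$$\mathbb E\bar\zeta_{r,t}^2\le2\Gamma\sum_{t'<t}\|W^*u_{r,t'}\|_2^2.\tag{9}$$
Revealing all the other signs can only increase the left side. Given those signs, let $P_\pm$ be the laws of $z^{t-1}$ under $\zeta_r=\pm1$. The second moment of the posterior mean is
$$\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2.$$
Both laws are products, and squared Hellinger distance is subadditive. The factors from earlier blocks agree. At a time $t'$ in the current block, the two output densities are at least $1/(2\Gamma)$ and differ by $2W^*u_{r,t'}$. That factor contributes at most $2\Gamma\|W^*u_{r,t'}\|_2^2$, which proves (9).

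*Part (a).* Fix a block of length $\ell$ and its ladder, and let $\xi_i$ be the coordinate vector of the ladder. Put
$$\lambda=2^{-10}\Gamma^{-3},\qquad n_j=\Big\lceil\frac{Ja_j^2}{s_jw}\Big\rceil,\qquad n=\sum_jn_j,\qquad m=\Big\lfloor\frac\ell{2n}\Big\rfloor.$$
Then $J\le n\le2J$ and $\ell/4\le nm\le\ell/2$.

Divide the first $2nm$ rounds into slots of length $m$. For $r=1,\ldots,n$, sign $r$ becomes active in slot $r$. It spends $n_J$ slots on rung $J$, then $n_{J-1}$ slots on rung $J-1$, and so on down to rung $1$. While it is on rung $j$, set
$$u_{r,t}=c_j\psi_j,\qquad c_j=\sqrt{\frac{\lambda w}{nm\,n_js_j}}.$$
At all other times set $u_{r,t}=0$.

At most $n_j$ signs are on rung $j$ at once, and $n_jc_j\le\sqrt{8\lambda Jw/(\ell s_j)}$. Since the ladder fits $\ell$, condition (5) holds.

We have $U_i=\Delta\sum_r\zeta_r$, where
$$\Delta=\sum_jmn_jc_ja_j=\sqrt{\frac{\lambda wm}{n}}\sum_j\sqrt{\frac{n_ja_j^2}{s_j}}.$$
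The last sum is at least $\sqrt{Jw}$ by the choice of $n_j$, and at most $\sqrt{nw}$ by Cauchy–Schwarz. Thus $\lambda w^2m/2\le\Delta^2\le\lambda w^2m$, and
$$\mathbb EU_i^2/\ell\ge\lambda w^2/8,\qquad|U_i|/\ell\le w\sqrt{J/\ell}.$$
The second inequality gives the summability required above.

A sign on rung $j$ has visited only rungs $j'\ge j$. So (9) gives
$$\mathbb E\bar\zeta_{r,t}^2\le2\Gamma\sum_{j'\ge j}mn_{j'}c_{j'}^2s_{j'}^2\le\frac{4\Gamma\lambda ws_j}{n}.$$
By orthonormality and Cauchy–Schwarz,
$$\mathbb E\|\bar u_t\|_2^2\le\sum_jc_j^2n_j^2\,\frac{4\Gamma\lambda ws_j}{n}=\frac{4\Gamma\lambda^2w^2}{nm}.$$
There are at most $2nm$ active rounds. By (6) and (7), the block contributes regret at least
$$\frac{\lambda w^2}{64\Gamma}-8\Gamma^2\lambda^2w^2=\frac{\lambda w^2}{128\Gamma}.$$

*Part (b).* Use one sign $\zeta$ per block, with
$$u_t=\zeta u,\qquad u=\sqrt{\lambda/\ell}\;\psi/s,\qquad\lambda=H/(16\Gamma^2).$$
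Take $\xi_i$ parallel to $\int\phi\psi\,d\nu$. Then $|u|\le1/(4\Gamma)$ and $U_i^2/\ell=\lambda v_i$. By (9), $\mathbb E\bar\zeta_t^2\le2\Gamma\lambda$. By (8), a proper forecaster gains at most $\lambda v_i/(32\Gamma)$ on the block. The block's term in (6) is $\lambda v_i/(8\Gamma)$, which proves (b). ∎

*Proof of Remark 2.* In part (b), draw $x_t$ instead from $p_{\theta_i}+(\zeta-\bar\zeta_t)u$, keeping the same $U_i$ and $\theta_i$. Given $\mathcal F_t$, the density of $x_t$ is now $p_{\theta_i}$, so no forecaster has positive gain. Bayes' rule gives the martingale increments
$$\bar\zeta_{t+1}-\bar\zeta_t=(1-\bar\zeta_t^2)\frac{W^*u(z_t)}{W^*p_{\theta_i}(z_t)}.$$
Hence $\mathbb E\bar\zeta_t^2\le\Gamma\lambda\le1/4$, and $\mathbb E[\zeta(\zeta-\bar\zeta_t)]\ge3/4$. The first term in the bracket of (6) is multiplied by at least $3/4$, so each block contributes at least $\lambda v_i/(16\Gamma)$. The second half of Appendix B now applies unchanged. ∎

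### B. Proof of Theorem 1

A fixed ladder satisfies the hypotheses of Lemma 1(a). It therefore suffices to find ladders of large weight. Choose $k$ with $\int s^{-1}d\mu_k\ge A_1/d$.

Suppose first that $\mu_k(\{0\})=0$. Take finitely many bands $(2^{-j-1},2^{-j}]$ of positive $\mu_k$-mass $m_j$. The normalized spectral projections of the centered $\phi^{(k)}$ onto these bands are orthonormal. They have mean zero, because $WW^*$ fixes constants. Their inner products with $\phi^{(k)}$ are $\sqrt{m_j}$, and their images under $W^*$ have norms at most $2^{-j}$.

Approximate them in $L^2$ by bounded mean-zero functions and apply Gram–Schmidt. This gives a ladder with $s_j=2^{1-j}$ and $a_j^2\ge m_j/2$. Its weight is at least one eighth of the integral of $s^{-1}$ against $\mu_k$ over the chosen bands. Exhausting the bands proves the first bound.

If $\mu_k(\{0\})>0$, approximate the normalized projection onto $\ker W^*$ instead. This gives one-rung ladders of arbitrarily large weight.

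For the second bound, choose $k$ with $\int s^{-2}d\mu_k\ge A_2/d$. For $\delta>0$, let
$$\psi=(WW^*+\delta)^{-1}\Big(\phi^{(k)}-\int\phi^{(k)}d\nu\Big),\qquad M_\delta=\int\frac{d\mu_k}{s^2+\delta}.$$
Then $\int\phi^{(k)}\psi\,d\nu=M_\delta$ and $\|W^*\psi\|_2^2\le M_\delta$. A bounded mean-zero approximation of $\psi$ satisfies Lemma 1(b) with a constant $v_i\ge M_\delta/2$. Let $\delta\downarrow0$. ∎

### C. Proof of Lemma 3

Fix $\theta$ and $x^\ell$. Put $S_{r,t}=\mathbb E\widehat S_{r,t}$ and $y_{r,t}=\mathbb E\hat y_{r,t}$, so that $S_{r,t}=\varrho S_{r,t-1}+y_{r,t}$. Define
$$\mathcal E=\sum_r\Big(S_{r,\ell}^2+\frac1\ell\sum_{t<\ell}S_{r,t}^2\Big).$$

*The drift.* Exactly $\ell_j$ runners are at level $j$ at each time. Hence
$$Y(f)=\sum_{r,t}y_{r,t}=\sum_r\Big(S_{r,\ell}+\frac1\ell\sum_{t<\ell}S_{r,t}\Big).$$
There are fewer than $2\ell$ runners, so Cauchy–Schwarz gives
$$Y(f)^2/\ell\le4\mathcal E.\tag{10}$$

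*The linear part of the gain.* Sum the identity
$$2\varrho S_{r,t-1}y_{r,t}=S_{r,t}^2-\varrho^2S_{r,t-1}^2-y_{r,t}^2$$
over $r$ and $t$. Since $1-\varrho^2\ge1/\ell$, and $|y_{r,t}|\le2\|f_j\|_\infty/\ell_j$ at level $j$, we obtain
$$\mathbb E\sum_tb_t(x_t)=10\sum_{r,t}\varrho S_{r,t-1}y_{r,t}\ge5\mathcal E-20\sum_j\frac{\|f_j\|_\infty^2}{\tau_j}.\tag{11}$$

*The normalizing constants.* A runner at level $j$ has used only $h_1,\ldots,h_j$, and it has used $h_i$ at most $\ell_i$ times. Therefore
$$|S_{r,t-1}|\le2B,\qquad\operatorname{Var}\widehat S_{r,t-1}\le V_j/\ell\le1.\tag{12}$$

Fix $x$ and $t$, and let $m$ and $v$ be the mean and variance of $b_t(x)$. Since $\sum_j|f_j(x)-\mathbb E_\theta f_j|\le2B$, (12) gives $|m|\le40B^2$ and $v\le400B^2$.

The variable $b_t(x)-m$ is a sum of independent centered terms, one for each earlier observation. By (4), each term has absolute value at most
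$$2B\cdot10\cdot\max_j\frac{2\|h_j\|_\infty}{\ell_j}\le1.$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb Ee^{b_t(x)}\le e^{m+v}\le1+m+e^{440B^2}(m^2+v).$$

Now integrate over $x$ with density $p_\theta$. The term $m$ integrates to zero. Using $\log y\le y-1$, (1) and (12),
$$\mathbb E\log\mathbb E_\theta e^{b_t}\le\frac K{100}\sum_ja_j^2\,\mathbb E\hat c_{j,t}^2\le K\sum_ja_j^2\Big(\frac1{\ell_j}\sum_{r:\,t-r\in I_j}S_{r,t-1}^2+\frac{V_j}\ell\Big).$$
By (4), $Ka_j^2/\ell_j\le1/\ell$. Each runner is at no more than one level at a time, so the sum over $t$ is at most $\mathcal E+K\sum_ja_j^2V_j$. Subtract this from (11) and apply (10). ∎

### D. Proof of Lemma 4

Choose $\varepsilon$ so small that $L\sqrt\varepsilon\|h_\circ\|_\infty\le K^{-1/2}$, with $K$ computed for $B=1$. Lemma 3 with $J=1$ and $\ell_1=\ell$ then gives $\pi_\ell(L\sqrt\varepsilon\phi_\circ^{(k)})\le C$ for all $\ell$. Lemma 2(b) bounds the other prices for the finitely many small $\ell$ not covered by the hypothesis.

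Let $Y_i$ denote drift on block $i$ about the center $\theta_i$, which is determined by the earlier blocks. By concavity of the gain, the conditional gain of the averaged bet is at least
$$\frac{\varepsilon|Y_i(\phi_\circ)|^2+|Y_i(\phi-\phi_\circ)|^2}{2Hm_i}-CP(m_i).\tag{13}$$

We bound the regret of the centers by the gradient descent argument for strongly convex losses [13]. Fix $\theta\in\Lambda$. By (1), (2) and completing the square, the regret of $p_{\theta_i}$ on block $i$ is at most
$$\langle\theta-\theta_i,Y_i(\phi_\circ)\rangle-\frac{Hm_i}2|\theta-\theta_i|^2+\frac{|Y_i(\phi-\phi_\circ)|^2}{2Hm_i}.$$
Projection is nonexpansive, so
$$\langle\theta-\theta_i,\widehat Y_i\rangle-\frac{Hm_i}2|\theta-\theta_i|^2\le\frac{Ht_{i-1}}2|\theta-\theta_i|^2-\frac{Ht_i}2|\theta-\theta_{i+1}|^2+\frac{|\widehat Y_i|^2}{2Ht_i}.$$
Given the earlier blocks, $\widehat Y_i$ has mean $Y_i(\phi_\circ)$ and second moment at most $|Y_i(\phi_\circ)|^2+m_i\|h_\circ\|_\infty^2$. Also $1/t_i\le\varepsilon/m_i$.

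Take expectations and sum over the blocks. The distance terms telescope, and the squared drifts are cancelled by (13). The first $t_0$ rounds cost a constant. The regret is thus at most $C+C\sum_iP(m_i)$.

Finally, $\varepsilon t_i/2\le m_i\le t_i/2$. So each range $[2^j,2^{j+1})$ contains $O(1/\varepsilon)$ endpoints $t_i$, and their blocks have $m_i\le2^j$. ∎

### E. Proof of Theorem 2

The lower bounds follow from Theorem 1, since $A_1>0$. Assume $A_1<\infty$, fix a coordinate $k$, and put $F=2L\phi^{(k)}$.

Regularity implies $\sum_ns_n^\alpha<\infty$, so each band $\{n:2^{-j-1}<s_n\le2^{-j}\}$, $j\ge0$, is finite. With $F_n=\int Fe_n\,d\nu$ and sums over this band, define
$$f_j=\sum_nF_ne_n,\qquad h_j=\sum_nF_ns_n^{-1}\tilde e_n,\qquad w_j=2^j\|f_j\|_2^2.$$
Then $f_j=Wh_j$ at every point. Since $A_1<\infty$, we have $F=\sum_jf_j$ in $L^2$ and $\sum_jw_j<\infty$. Cauchy–Schwarz, regularity and (3) give
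$$\|f_j\|_\infty^2\le C2^{-(1-\alpha)j}w_j,\qquad\|W(h_j^2)\|_\infty\le C2^jw_j,\qquad\|h_j\|_\infty^2\le C2^{(1+\alpha)j}.$$

Let $B=1+\sum_j\|f_j\|_\infty<\infty$, which fixes $K$. Choose $j_0$ such that
$$2^{j_0}\ge K,\qquad\sum_{j>j_0}(w_j+j^{-2})\le\tfrac12,$$
and set $h_\circ^{(k)}=(2L)^{-1}\sum_{j\le j_0}h_j$.

For large $\ell$, let $J=\lfloor\log_2(c\ell)\rfloor$ with $c$ small. Apply Lemma 3 to the levels $j_0<j\le J$, with
$$\ell_j=\lceil(w_j+j^{-2})\ell\rceil,\qquad a_j^2=2^{-j}w_j.$$
This choice of $a_j$ is valid because the $f_j$ are orthogonal. The remaining hypotheses hold:

- $\sum_j\ell_j\le\ell/2+J\le\ell$.
- $Ka_j^2\le w_j\le\tau_j$.
- $V_j\le C2^j\le\ell$, if $c$ is small enough.
- $\|h_j\|_\infty\le C\ell^{(1+\alpha)/2}=o(\ell/J^2)$, while $\ell_j\ge\ell/J^2$.

The lemma gives
$$\pi_\ell\Big(\sum_{j_0<j\le J}f_j\Big)\le C\sum_jw_j+C\sum_j2^{-(1-\alpha)j}\le C.$$

The remainder $\rho=F-\sum_{j\le J}f_j$ satisfies $\|\rho\|_\infty\le\|F\|_\infty+B$ and $\|\rho\|_2^2\le C/\ell$. By Lemma 2(b), $\pi_\ell(\rho)\le C$.

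The function $L(\phi-\phi_\circ)^{(k)}$ is the average of these two functions, so its price is bounded by Lemma 2(a). Apply Lemma 4 with constant $P$. ∎

### F. Proof of Theorem 3

If $\gamma>\beta/2$, then $A_1<\infty$ and Theorem 2 gives both bounds on $R_T^*$. For the next two steps, assume $\gamma\le\beta/2$.

*Upper bounds.* Write $2L\phi=\sum_jf_j$ as in the definition of the Hölder class, and let $h_j$ be the trigonometric polynomial with $Wh_j=f_j$. For $j\ge1$, each frequency belongs to at most three bands, so we may take $a_j=C2^{-j\gamma}$. Moreover,
$$\|W(h_j^2)\|_\infty\le C2^{2j(\beta-\gamma)},\qquad\|h_j\|_\infty\le C2^{j(\beta-\gamma+1/2)}.$$
Let $B=1+\sum_j\|f_j\|_\infty$. Choose $j_0$ with $Ka_j^2\le1/(8j^2)$ for all $j>j_0$, and define $h_\circ$ as in Appendix E. We apply Lemma 3 to the levels $j_0<j\le J$, with the following choices.

If $\gamma<\beta/2$, take the largest $J$ with $2^{2J(\beta-\gamma)}\le c\ell$, and
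$$\ell_j=\big\lceil\ell\,(j^{-2}+(J+1-j)^{-2})/8\big\rceil.$$
Then $V_j\le C2^{2j(\beta-\gamma)}(J+1-j)^2$, and
$$\sum_ja_j^2V_j\le C2^{2J(\beta-2\gamma)}\le C\ell^{(\beta-2\gamma)/(\beta-\gamma)}.$$

If $\gamma=\beta/2$, take the largest $J$ with $J2^{J\beta}\le c\ell$, and
$$\ell_j=\lceil\ell\,(j^{-2}+J^{-1})/8\rceil.$$
Then $V_j\le CJ2^{j\beta}$, and $\sum_ja_j^2V_j\le CJ^2\le C\log^2\ell$.

In both cases, for small $c$ and large $\ell$, we have $\sum_j\ell_j\le\ell$ and $V_J\le\ell$. Since $2^{J\beta}\le\ell$ and $\beta>1$, we also have
$$\|h_j\|_\infty\le C\ell^{1/2+1/(2\beta)}=o(\ell/J^2).$$
So (4) holds, and $\sum_j\|f_j\|_\infty^2/\tau_j$ is bounded.

By Lemma 2(b), the remainder $\sum_{j>J}f_j$ has price at most $C\ell2^{-2J\gamma}$. In each case this is within the bound just obtained. Convexity and Lemma 4 give the stated rates.

*Lower bounds.* For the given $\phi$, use $\psi_j=\sqrt2\cos(2^jx)$ and $s_j=C2^{-j\beta}$, so that $a_j^2/s_j\asymp2^{j(\beta-2\gamma)}$. Let $\ell=2^i$.

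If $\gamma<\beta/2$, take the single rung with the largest $j$ such that $2^{2j(\beta-\gamma)}\le c\ell$. It fits $\ell$ and has $w^2\asymp\ell^{(\beta-2\gamma)/(\beta-\gamma)}$.

If $\gamma=\beta/2$, take the first $\lfloor i/(2\beta)\rfloor$ rungs. For large $i$, this ladder fits $\ell$ and has $w\asymp i$.

The summability condition holds in both cases, and Lemma 1(a) gives the matching bounds.

*Proper forecasters.* For any $\gamma<\beta$, apply Lemma 1(b) to $\psi_j$, with $j$ the largest index such that $s_j\sqrt\ell\ge\sqrt2$. This gives $v_i\asymp\ell^{1-\gamma/\beta}$. ∎

### G. Proof of Theorem 4

*Lower bound.* Let $\psi$ be the normalized projection of $\phi$ onto the frequencies $N\le|n|\le2N$. We have $|\hat\phi_n|=1/(\pi|n|)$ for odd $n$, and $\hat\phi_n=0$ for even $n\ne0$. So $\psi$ is a one-rung ladder with
$$a\asymp N^{-1/2},\qquad s=CN^{-\beta},\qquad\|\psi\|_\infty\le C\sqrt N,\qquad w\asymp N^{\beta-1}.$$
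It fits $\ell$ for $N=\lfloor c\ell^{1/(2\beta)}\rfloor$. Lemma 1(a) gives $R_T^*=\Omega(T^{1-1/\beta})$.

*Upper bound.* We use Selberg's polynomials [14, Ch. 1]. For the indicator $\phi$ of an arc and each $N\ge1$, there are real trigonometric polynomials $P_N\le\phi\le P_N^+$ of degree at most $N$, each at $L^1(\nu)$ distance $1/(N+1)$ from $\phi$.

Put $\chi_N=P_N^+-P_N$. Its Fourier coefficients are at most $2/(N+1)$ in absolute value, so
$$0\le\phi-P_N\le\chi_N\le4,\qquad\|\chi_N\|_2^2\le8/N.$$
The $n$th Fourier coefficients of $P_N$ and $\chi_N$ are $O(1/(1+|n|))$, uniformly in $N$.

Fix $N=\lfloor\ell^{1/(2\beta)}\rfloor$ and let $N''\le N'\le N$. Let $f$ be either $P_{N'}-P_{N''}$, or $\chi_{N'}$ with $N''=N'$. Then $f=Wh$ for a trigonometric polynomial $h$, and
$$\|f\|_\infty\le4,\qquad\|f\|_2^2\le\frac C{N''},\qquad\|W(h^2)\|_\infty\le C(N')^{2\beta-1}\le\frac{C\ell}N,\qquad\|h\|_\infty\le C\sqrt\ell.$$
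For $\kappa\ge1$, apply Lemma 3 to $\kappa f$ with $J=1$, $\ell_1=\ell$ and $B=4\kappa$. Since $N''\le N\le\sqrt\ell$, there is a constant $C_1$ such that $N''\ge e^{C_1\kappa^2}$ implies (4), and then
$$\pi_\ell(\kappa f)\le e^{C_1\kappa^2}\,\frac{(N')^{2\beta-1}}{N''}.\tag{14}$$

Take $\phi_\circ=P_{N_*}$ with $N_*=\lceil e^{16C_1L^2}\rceil$. Put
$$\omega=\frac{2\beta-2}{2\beta-1},\qquad N_i=\big\lceil\max(N2^{1-\beta^i},N^\omega)\big\rceil,$$
so that $N_0=N$. Let $I=O(\log\log N)$ be the first index with $N2^{1-\beta^I}\le N^\omega$. Decompose
$$\phi-\phi_\circ=(\phi-P_N)+(P_{N_I}-P_{N_*})+\sum_{i=1}^I(P_{N_{i-1}}-P_{N_i}).$$
The weights $1/4$, $1/4$ and $1/(4i^2)$, $i\ge1$, sum to less than $1$. By Lemma 2(a), $\pi_\ell(L(\phi-\phi_\circ))$ is at most the sum of the following prices, which we bound for large $\ell$.

- By Lemma 2(c) and (14), $\pi_\ell(4L(\phi-P_N))\le CN^{2\beta-2}+C\ell/N^2\le CN^{2\beta-2}$.
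- By (14), $\pi_\ell(4L(P_{N_I}-P_{N_*}))\le CN_I^{2\beta-1}\le CN^{2\beta-2}$.
- For $i\le I$, (14) applies with $\kappa=4Li^2$, because $N_i\ge N^\omega$ and $e^{CI^4}=N^{o(1)}$. It gives
$$\pi_\ell\big(4Li^2(P_{N_{i-1}}-P_{N_i})\big)\le Ce^{Ci^4}\,2^{-(\beta-1)\beta^{i-1}}N^{2\beta-2}.$$

The coefficients in the last bound are summable over $i$. The total price is therefore $O(N^{2\beta-2})=O(\ell^{1-1/\beta})$, and Lemma 4 gives the upper bound.

*Proper forecasters.* Write $\Lambda=[\theta_-,\theta_+]$. Take points $x_+$ and $x_-$ on the two sides of a jump, with $\phi(x_+)=1$ and $\phi(x_-)=0$. For $\theta\in\Lambda$,
$$\log\frac{p_{\theta_+}(x_+)}{p_\theta(x_+)}+\log\frac{p_{\theta_-}(x_-)}{p_\theta(x_-)}=\int_\theta^{\theta_+}(1-\Phi')+\int_{\theta_-}^\theta\Phi'\ge c,$$
because $\Phi'$ is bounded away from $0$ and $1$ on $\Lambda$.

Fix $T$ and let $x_\pm$ approach the jump. Translation is continuous in $L^1$, so the laws of $z^T$ under the two constant sequences become arbitrarily close in total variation. Proper losses are bounded by (1). Hence, for $x_\pm$ close enough, the two expected regrets sum to at least $cT/2$. The matching linear upper bound is immediate from (1). ∎

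## References

[1] M. Raginsky, R. Willett, C. Horn, J. Silva, and R. Marcia, "Sequential anomaly detection in the presence of noise and limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:0911.2904.

[2] T. Weissman and N. Merhav, "Universal prediction of individual binary sequences in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[3] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Online learning of noisy data," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] B. van Rooyen and R. C. Williamson, "A theory of learning with corrupted labels," *J. Mach. Learn. Res.*, vol. 18, 2018.

[5] A. van der Vaart, "On differentiable functionals," *Ann. Statist.*, vol. 19, 1991.

[6] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[7] C. Butucea and F. Comte, "Adaptive estimation of linear functionals in the convolution model and applications," *Bernoulli*, vol. 15, 2009.

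[8] M. Pensky, "Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity," arXiv:1411.1660.

[9] P. Grünwald and W. Kotłowski, "Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong," in *Proc. IEEE ISIT*, 2010.

[10] W. Kotłowski, P. Grünwald, and S. de Rooij, "Following the flattened leader," in *Proc. COLT*, 2010.

[11] M. Feder and Y. Polyanskiy, "Sequential prediction under log-loss and misspecification," in *Proc. COLT*, 2021; arXiv:2102.00050.

[12] J. Mourtada and S. Gaïffas, "An improper estimator with optimal excess risk in misspecified density estimation and logistic regression," arXiv:1912.10784.

[13] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[14] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.
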